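# Transfers Are Worth Only a Constant Factor: Line Planning in Doubling Networks with a Small Walking Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Known approximation guarantees for capacitated line planning under budgets compare against a restricted optimum, in which lines come from a given pool and nobody changes buses. We remove both restrictions for symmetric networks of doubling dimension $\kappa$, when lines may revisit stops and passengers tolerate extra walking and riding of an $\varepsilon$ fraction of their trip.

Our main theorem converts any plan, with arbitrary capacities and any number of transfers, into a transfer-free plan that carries the same passengers on the same buses. Total line length grows by a factor $\varepsilon^{-O(\kappa)}$, and this form of the bound is tight. The proof rests on a geometric result: a single line, at most $\varepsilon^{-O(\kappa)}$ times as long as a minimum spanning tree, offers a nearly direct ride to every pair of points.

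We then give an algorithm that respects line length limits and $K$ resource constraints, in time polynomial in the input size and the number of passengers. Its transfer-free plan is within a factor $K\varepsilon^{-O(\kappa)}$ of the best plan with freely designed lines and unlimited transfers, when the latter is charged the tolerance. This guarantee assumes affine line costs, and that each bus can afford a line 1.5 times as long as the longest trip. Rewards must be bus-independent, nonincreasing in riding and walking distance, and zero once walking exceeds a third of the trip.

## 1 Introduction

Urban bus systems are built around transfers. A few intersecting lines connect many origin-destination pairs, and small feeder buses can fill large trunk buses. The planner's full problem is therefore to draw lines in the road network and to route passengers over combinations of them, subject to capacities and resource limits.

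Approximation algorithms address a narrower problem. Jiang, Averbakh and Samaranayake (2023) introduce *Line Planning with Resource Constraints* (LPRC), which has a heterogeneous fleet and several resources. They obtain the ratio $1-1/e$ without line costs, and a ratio arbitrarily close to $\frac12(1-1/e)$ in general. Their model has two restrictions.

First, it has **no transfers**, so the guarantee says nothing about what is lost against a network designed for them. Second, it uses a **predefined line pool**, so the guarantee is only as good as the pool. Both restrictions are supported by Périvier et al. (2021), who give hardness results against constant-factor approximation when either one is dropped.

Those hardness results allow arbitrary networks and arbitrary rewards. The experiments of Jiang et al. have more structure. The network is a city, and the reward measures walking *relative to the length of the trip*, so moving a stop by a small fraction of a trip barely changes its value. We show that, in low dimension, this tolerance limits the value of transfers to a constant factor.

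### 1.1 Summary of Contributions

Throughout, distances form a metric of doubling dimension $\kappa$, and a line is any sequence of stops.

First, we construct a **universal line** (Theorem 4.1). Every point set $X$ has a line of length $\eta^{-O(\kappa)}\mathrm{MST}(X)$ with the following property. For all $x,y\in X$, one can board within $\eta\,d(x,y)$ of $x$, ride at most $d(x,y)$, and alight within $\eta\,d(x,y)$ of $y$. Building direct connections separately at each distance scale would lose a factor equal to the number of scales. Our bound has no such factor.

Second, we prove a **transfer elimination theorem** (Theorem 5.1), which is our main result. With a relative tolerance $\eta$, any plan can be made transfer-free by lengthening its lines by a total factor $\eta^{-O(\kappa)}$. No passenger is dropped, no bus is added, and no capacity is exceeded. The factor does not depend on the size of the network, the demand, the fleet, or the number of transfers. Appendix A gives a lower bound of the same form.

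Third, we give a **constant-factor approximation for line planning with transfers and without a pool**, for fixed $\varepsilon$, $\kappa$ and $K$ (Theorem 6.1). It holds under Assumptions 3.2 and 3.3, against a benchmark that is charged the tolerance $\varepsilon$. The algorithm is deterministic, violates no constraint, and uses no transfers itself.

The constants are large, and we make no claim about practical performance.

### 1.2 Paper Organization

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 builds the universal line. Section 5 adds capacities and heterogeneous fleets. Section 6 gives the algorithm, and Section 7 concludes.

## 2 Related Work

**Transit Line Planning.** Schmidt and Schöbel (2024) survey the area. The guarantees closest to ours are those of Périvier et al. (2021), Jiang and Samaranayake (2022) and Jiang et al. (2023). All assume a pool and exclude transfers. Borndörfer, Grötschel and Pfetsch (2007) generate lines dynamically and allow transfers. Duan, Günlük and Samaranayake (2026) generate lines in a multi-modal model without bus-to-bus transfers. Both obtain their plans heuristically.

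**Preemption in Vehicle Routing.** Transfers correspond to preemption in Dial-a-Ride (Charikar and Raghavachari 1998). Gupta et al. (2010) show that forbidding preemption can cost a polynomial factor even in the Euclidean plane. In that model, requests must be served at their exact endpoints.

**Light Spanners and Flatness of Curves.** Doubling metrics have $(1+\eta)$-spanners whose weight is a constant multiple of the minimum spanning tree (Gottlieb 2015). The multiple can be taken to be $\eta^{-O(\kappa)}$ (Borradaile, Le and Wulff-Nilsen 2019). A spanner path may turn at every vertex, which for a passenger means a transfer. Theorem 4.1 implies this weight bound and makes each ride a contiguous part of one walk.

Its proof uses the principle, due to Jones (1990), that a short curve is nearly straight at most locations and scales. Lemma 4.2 is a finite variant of the metric version of this principle by David and Schul (2019). We prove it directly, using the maximum-distance functional studied by Paolini and Stepanov (2004).

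**Algorithmic Tools.** Lemma 5.2 is a form of a known bound for packing intervals onto machines (Alicherry and Bhatia 2003; Kumar and Rudra 2005). Lemma 5.3 is in the spirit of prize-collecting clustering (Bateni, Hajiaghayi and Marx 2011). Geometric price classes are standard in buy-at-bulk network design. In Section 6, the use of greedy gains as fixed prizes comes from Khuller, Purohit and Sarpatwar (2014), and the threshold on gain per unit cost follows Badanidiyuru and Vondrák (2014).

## 3 Problem Formulation

**Network.** The stops form a finite metric space $(V,d)$ with integer distances, such as shortest-path distances in an undirected road network. For some $\kappa\ge1$, every ball can be covered by $2^\kappa$ balls of half its radius. Consequently, for $s\le R$, a ball of radius $R$ contains at most $(4R/s)^\kappa$ points with pairwise distances greater than $s$. All constants hidden in $O(\cdot)$ are absolute.

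**Lines.** A *line* is a finite sequence of stops, possibly with repetitions. Consecutive stops are distinct and form an *arc*, whose length is their distance. Arcs at different positions of a line count as different. A *segment* is a contiguous part of a line. We write $|\cdot|$ for the total length of a line, segment, tree or edge set. The *excess* of a segment $\sigma$ from $x$ to $y$ is $\mathrm{ex}(\sigma)=|\sigma|-d(x,y)$.

We use three elementary facts.

- **(F1)** Arc-disjoint subsegments of $\sigma$ have total excess at most $\mathrm{ex}(\sigma)$. To see this, replace each by a single arc and apply the triangle inequality.
- **(F2)** Every family of segments of a line has a subfamily that covers the same arcs and splits into two arc-disjoint families. Take an inclusion-minimal subfamily, order it from left to right, and alternate.
- **(F3)** Arc-disjoint segments of length at most $L$, on a line of length $\ell$, can be grouped into at most $2\ell/L+1$ *pieces*, each a segment of length at most $L$. Fill the pieces greedily from left to right. Any two consecutive pieces then span more than $L$.

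**Plans.** There are $M$ buses, and bus $b$ has a positive integer capacity $C_b$. A *plan* gives each used bus a line of length $\ell_b>0$. It gives each served passenger $p$ an *itinerary*, which is a walk from a stop $x_p$ to a stop $y_p\ne x_p$ made of arcs of these lines. Each arc of bus $b$ may be used at most $C_b$ times in total. The plan is *transfer-free* if every itinerary is a segment of one line.

**Definition 3.1.** Let $D=d(x,y)>0$. A segment $\sigma$ from $x'$ to $y'$ is an *$\eta$-substitute* for $(x,y)$ if
$$d(x,x')\le\eta D,\qquad d(y,y')\le\eta D,\qquad |\sigma|\le(1+\eta)D.$$

Sections 4 and 5 use only the notions above. The remaining definitions are needed in Section 6.

**Resources and rewards.** There are $K\ge1$ resources, each with limit 1. A used bus $b$ on a line of length $\ell$ consumes $c_b^{(k)}(\ell)=\alpha_b^{(k)}+\beta_b^{(k)}\ell$ units of resource $k$, where the coefficients are nonnegative. Its line may have length at most $L_b$. A plan is *feasible* if it respects the length limits and the resource limits.

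There are $N$ passengers, listed individually. Passenger $p$ has origin $i_p$, destination $j_p$ and trip length $D_p=d(i_p,j_p)>0$. Boarding at $x$ and alighting at $y$ requires a walk of length $w_p(x,y)=d(i_p,x)+d(y,j_p)$. An itinerary of length $a$ with a walk of length $w$ earns a reward $v_p(a,w)\ge0$, which is computable in polynomial time.

**Assumption 3.2.** Each $v_p$ is nonincreasing in both arguments, and $v_p(a,w)=0$ for $w>D_p/3$.

**Assumption 3.3.** Every bus satisfies $c_b^{(k)}(L_b)\le1$ for all $k$, and $L_b\ge\frac32\max_pD_p$.

The first condition in Assumption 3.3 can be enforced by lowering $L_b$. Writing $a_p$ for the length of the itinerary of $p$, our benchmark is
$$\mathrm{OPT}_\varepsilon=\max_{\text{feasible plans}}\ \sum_{p\text{ served}}v_p\big(a_p+\varepsilon D_p,\ w_p(x_p,y_p)+\varepsilon D_p\big).$$
The maximum ranges over all lines and allows any number of transfers.

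### 3.1 Discussion of Model Settings

With a common in-vehicle multiplier $m\ge1$, the reward in the experiments of Jiang et al. (2023) is
$$v_p(a,w)=\max\{0,\ (2.6D_p-ma-6w)/D_p\}.$$
Since $a+w\ge D_p$, a positive reward forces $w<0.32D_p$. Imposing Assumption 3.2 therefore changes no attainable value. For this reward, $\mathrm{OPT}_\varepsilon$ is exactly the optimum with $2.6$ replaced by $2.6-(m+6)\varepsilon$. Ridership under hard walking and detour limits also fits Assumption 3.2, if the walking limit is at most $D_p/3$.

Transfers are free in the benchmark, and penalizing them would only lower it. Some condition like Assumption 3.3 is needed, because a trip much longer than every permitted line cannot be served without transfers.

As in LPRC, the model has no timetables. Unlike in LPRC, rewards do not depend on the bus, lines may revisit stops, and the planner chooses the boarding and alighting stops.

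## 4 A Universal Line

In this section there are no capacities.

**Theorem 4.1.** Let $X\subseteq V$ and $0<\eta\le1/4$. There is a line with stops in $X$ and length at most $\eta^{-O(\kappa)}\mathrm{MST}(X)$ that contains, for all distinct $x,y\in X$, an $\eta$-substitute for $(x,y)$ of length at most $d(x,y)$.

**Overview.** At each distance scale we mark a small set of exceptional locations. Away from the marks, $X$ resembles a subset of the real line (Lemma 4.2), and a nearly straight segment passes through it (Lemma 4.3). That segment serves the pairs nearby. Near the marks we can afford direct arcs.

Let $\delta=\eta/25\le1/100$. A *scale* is a power of two $r$ with $1\le r\le\operatorname{diam}X$, so the scales sum to at most $2\,\mathrm{MST}(X)$. Embed $X$ isometrically in $\ell_\infty^X$ by $x\mapsto d(x,\cdot)$, and write $d$ for distance in that space as well. Balls $B(x,r)$ are closed.

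### 4.1 Most Locations Are Flat

**Lemma 4.2.** There are finite sets $Z_r\subseteq\ell_\infty^X$, one for each scale, with $\sum_r r\cdot\#Z_r\le\delta^{-O(1)}\mathrm{MST}(X)$ and the following property. If $x\in X$ and $d(x,Z_r)>20r$, then some map $f:X\cap B(x,3r)\to\mathbb R$ satisfies
$$\big||f(u)-f(v)|-d(u,v)\big|\le5\delta r\quad\text{for all }u,v.$$

*Proof.* We consider finite trees whose edges are drawn as straight segments in $\ell_\infty^X$. Interior points of edges count as points of the tree, and crossings in the drawing are ignored. For points of a tree $T$, we write $d$ for the distance between their images and $d_T$ for their distance along the tree.

Let $S(R)$ be the infimum of the lengths of trees that pass within distance $R$ of every point of $X$. The function $S$ is nonincreasing, and $0\le S\le\mathrm{MST}(X)$. Fix a scale $r$. Choose a rooted tree $T$ that passes within $\delta r$ of every point of $X$ and has $|T|\le S(\delta r)+\delta r$.

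*Trimming.* Let $T_1$ be the subtree consisting of the root and all points that have a descendant at tree distance at least $\delta r$. Every point of $T$ is within $\delta r$ of $T_1$, so every point of $X$ is within $2\delta r$ of $T_1$.

Let $\lambda$ be the number of non-root leaves of $T_1$. A path of length $\delta r$ was removed below each of them, so $|T_1|\le|T|-\lambda\delta r$. Let $Z'$ consist of the root, the leaves and the branch points of $T_1$. Then $\#Z'\le2\lambda+1$.

*Shortcutting.* Call $u\in T_1$ *crooked* if some $u'\in T_1$ satisfies
$$d(u,u')\le7r\quad\text{and}\quad d_{T_1}(u,u')>d(u,u')+\delta r.$$
Choose a maximal set of crooked points $u_1,\dots,u_\mu$ at distance more than $16r$ from one another and from $Z'$. The balls $B(u_s,8r)$ are disjoint. We modify the tree inside each of them in turn.

When we reach $u_s$, the part of the tree drawn in its ball is still as in $T_1$ and has no branch point. Put $a=d(u_s,u_s')+\delta r<8r$. The current path from $u_s$ to $u_s'$ is longer than $a$. Otherwise it would stay in the ball and be a path of $T_1$, contrary to the choice of $u_s'$.

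Delete the open initial part of length $a$ from this path. This leaves two components, one containing $u_s$ and the other $u_s'$. Join them by the straight edge $u_su_s'$. The result is a tree that is shorter by $\delta r$, and every change lies in $B(u_s,8r)$.

All the points $u_s$ survive, and every deleted point is within $8r$ of one of them. The final tree therefore passes within $9r$ of every point of $X$. Hence
$$(\lambda+\mu)\delta r\le S(\delta r)-S(9r)+\delta r.$$
Let $Z_r$ be the image of $Z'\cup\{u_1,\dots,u_\mu\}$. Then
$$r\cdot\#Z_r\le\frac2\delta\big(S(\delta r)-S(9r)\big)+3r.$$
Summed over the scales, the differences telescope to at most $\lceil\log_2(9/\delta)\rceil\,\mathrm{MST}(X)$. This proves the size bound.

*Flatness.* Suppose that $d(x,Z_r)>20r$. For each $u\in X\cap B(x,3r)$, choose $\hat u\in T_1$ within $2\delta r$ of $u$. Each $\hat u$ is more than $16r$ from $Z_r$, so by maximality it is not crooked. Any two of these points are within $7r$ of each other, and thus
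$$d(\hat u,\hat v)\le d_{T_1}(\hat u,\hat v)\le d(\hat u,\hat v)+\delta r.$$
In particular, all of them lie within tree distance $4r$ of $\hat x$. That part of $T_1$ avoids $Z'$, so it is a path. Let $f(u)$ be the position of $\hat u$ along this path. Then $|f(u)-f(v)|=d_{T_1}(\hat u,\hat v)$, which is within $5\delta r$ of $d(u,v)$. ∎

### 4.2 Straight Segments at All Scales

**Lemma 4.3.** There are a family $\mathcal F$ of lines with stops in $X$, and sets $Y_r\subseteq X$, with the following properties.

1. Both the total length of $\mathcal F$ and $\sum_r r\cdot\#Y_r$ are at most $\delta^{-O(1)}\mathrm{MST}(X)$.
2. Let $r$ be a scale, let $r\le D<2r$, and let $x\in X$ satisfy $d(x,Y_r)>20r$. Then some line of $\mathcal F$ has a segment of excess less than $\delta r$ that runs from a stop $z^-$ through a stop $z^0$ to a stop $z^+$. Here $d(x,z^0)\le\delta r$, and the parts before and after $z^0$ both have length in $[D-\delta r,D]$.

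*Proof.* Let $h=\lceil\log_2(8/\delta)\rceil$, and split the scales into $h$ classes according to $\log_2r \bmod h$. We treat each class separately, which costs a factor $h$.

Start with a line through all of $X$ of length at most $2\,\mathrm{MST}(X)$. Process the scales of the class in increasing order, and let $\Gamma_r$ be the line at the start of round $r$. The round has three steps.

1. Choose a maximal arc-disjoint family of segments of $\Gamma_r$, each of length at most $4r$ and excess at least $\delta r$. Call them *bends*.
2. Extend each bend along $\Gamma_r$ as far as possible, by at most $4r$ on each side. Store a copy of the extension in $\mathcal F$.
3. Replace each bend by the arc between its ends, or by one stop if its ends coincide.

After the last round, store the remaining line in $\mathcal F$. Let $Y_r$ consist of the ends of $\Gamma_r$, the first stop of each bend of round $r$, and the ends of each arc of $\Gamma_r$ that is longer than $\delta r$.

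*Property 1.* Each bend of round $r$ shortens the line by at least $\delta r$. If that round has $n_r$ bends, then $\sum_r rn_r\le2\,\mathrm{MST}(X)/\delta$. The stored lines therefore have total length at most $(2+24/\delta)\mathrm{MST}(X)$. The arcs that ever occur in the current line have total length at most $(2+8/\delta)\mathrm{MST}(X)$.

An arc $e$ contributes to $Y_r$ only when $r<|e|/\delta$. Its total contribution to $\sum_r r\cdot\#Y_r$ is thus at most $4|e|/\delta$. The bends contribute $\sum_r rn_r$, and the ends of the line contribute at most $4\,\mathrm{MST}(X)$.

*Property 2.* A stop removed in round $r'$ is within $4r'$ of a stop that survives that round. Summing over the rounds before $r$ shows that $\Gamma_r$ has a stop $z^0$ within $8r/2^h\le\delta r$ of $x$.

Let $z^+$ be the last stop reachable from $z^0$ along $\Gamma_r$ within length $D$. It lies in $B(x,3r)$, so it is not in $Y_r$. Hence a next arc exists and has length at most $\delta r$. The part from $z^0$ to $z^+$ therefore has length at least $D-\delta r$. Define $z^-$ symmetrically.

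The segment $\sigma$ from $z^-$ to $z^+$ has length less than $4r$. It shares no arc with a bend of round $r$, since the first stop of such a bend would be within $7r$ of $x$. By maximality, $\mathrm{ex}(\sigma)<\delta r$.

The segment $\sigma$ remains part of the current line until it first shares an arc with a bend of a later round. It is then contained in the stored extension of that bend. If this never happens, it is contained in the final line. ∎

### 4.3 Proof of Theorem 4.1

Take distinct $x,y\in X$. Put $D=d(x,y)$, and let $r$ be the scale with $r\le D<2r$.

*Case 1: $d(x,Z_r\cup Y_r)>20r$.* Take $z^-,z^0,z^+$ from Lemma 4.3. These stops and $y$ lie in $B(x,3r)$. By (F1),
$$D-2\delta r\le d(z^0,z^\pm)\le D,\qquad d(z^-,z^+)\ge2D-3\delta r.$$
Also $|d(z^0,y)-D|\le\delta r$. Take $f$ from Lemma 4.2, normalized so that $f(z^0)=0$. Then
$$|f(z^\pm)|\in[D-7\delta r,\,D+5\delta r],\qquad |f(y)|\in[D-6\delta r,\,D+6\delta r].$$
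Moreover $|f(z^+)-f(z^-)|\ge2D-8\delta r>12\delta r$, so $f(z^+)$ and $f(z^-)$ have opposite signs.

Let $z\in\{z^-,z^+\}$ be the stop for which $f(z)$ has the sign of $f(y)$. Then $|f(z)-f(y)|\le13\delta r$, and so $d(z,y)\le18\delta r\le\eta D$. The part from $z^0$ to $z$ is the required substitute. It lies on a line of $\mathcal F$ or on the reverse of one.

*Case 2: $x$ is within $20r$ of some $\zeta\in Z_r\cup Y_r$.* The set $X\cap B(\zeta,22r)$ contains $x$ and $y$ and has diameter at most $44r$. By the packing bound, it has a partition into at most $(352/\eta)^\kappa$ cells of diameter at most $\eta r$. Fix one such partition for each $r$ and $\zeta$. For each ordered pair of distinct cells, add to $\mathcal F$ a shortest arc from the first to the second.

The points $x$ and $y$ lie in distinct cells, and the arc between these cells is the required substitute. The added arcs have total length at most
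$$44(352/\eta)^{2\kappa}\sum_r r(\#Z_r+\#Y_r)\le\eta^{-O(\kappa)}\mathrm{MST}(X).$$

Finally, take a line through all of $X$ of length at most $2\,\mathrm{MST}(X)$. For each line of $\mathcal F$, insert a forward and a backward traversal of it where this base line visits its first stop. ∎

**Remark 4.4.** By induction on distance, the arcs of the universal line form a spanner of $X$ with stretch $1/(1-2\eta)$. Theorem 4.1 thus implies the existence of light spanners in doubling metrics.

## 5 Eliminating Transfers with a Heterogeneous Fleet

We now add capacities, and we allow each bus its own price per unit of length.

**Theorem 5.1.** Let $0<\eta\le1/4$. Consider any plan with line lengths $\ell_b$, and any prices $\pi_b>0$ for its used buses. There is a transfer-free plan on the same buses, with line lengths $\ell_b'\ge\ell_b$, in which every previously served passenger $p$ rides an $\eta$-substitute for $(x_p,y_p)$, and
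$$\sum_b\pi_b\ell_b'\le\eta^{-O(\kappa)}\sum_b\pi_b\ell_b.$$
The new plan respects all capacities. Length limits and resource limits are not imposed here.

**Overview.** A passenger may use buses that differ greatly in price and in size. We assign her to a price class in which a seat is not much more expensive than her old seats, and in which laying new line can be charged to buses of at least that price. Each class then runs universal lines. The first lemma deals with capacity. The second finds the point sets on which the universal lines are built.

**Lemma 5.2.** Let each passenger $p$ have a segment $\sigma_p$ of a line $U$, and let $C$ be a positive integer. Some line on the same stops, of length at most $5|U|+4\sum_p|\sigma_p|/C$, carries each passenger on a copy of her segment with at most $C$ passengers per arc.

*Proof.* Apply (F2) to the family of segments, remove the resulting subfamily as a *layer*, and repeat. An arc covered by layer $s$ is covered by all earlier layers, so at least $s$ passengers use it.

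Group consecutive layers into batches of $C$. An arc used by $n$ passengers is covered by at most $\lceil n/C\rceil$ batches. By (F2), each batch splits into two families, each of which uses any arc at most $C$ times.

For each batch, and each maximal segment that it covers, insert into $U$ two round trips over that segment. The two forward trips carry the two families. The arc above is then traversed at most $1+4\lceil n/C\rceil\le5+4n/C$ times. ∎

**Lemma 5.3.** Let $H$ be a set of edges on $V$, and let $0<\gamma\le1/2$. Consider finitely many pairs $(x,y)$, each with its distance $D=d(x,y)>0$. Suppose that each of $x$ and $y$ is an end of a simple path of length at least $2\gamma D$, whose edges outside $H$ have total length at most $\gamma D$.

Then there is an edge set $F$ with $|F|\le5|H|/\gamma$ such that, for every pair, a single component of $F$ has a vertex within $2\gamma D$ of $x$ and a vertex within $2\gamma D$ of $y$.

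*Proof.* The vertices of $F$ are the ends of its edges. Start with $F=\emptyset$ and process the pairs in nonincreasing order of $D$. Skip a pair if its requirement already holds. Otherwise perform a *step*: add its two paths and the edge $xy$. Its requirement holds from then on.

Call a step *fresh* if the new edges from $H$ have total length at least $\gamma D$. The values of $D$ in fresh steps sum to at most $|H|/\gamma$. Each step adds a connected graph, so it increases the number of components by at most one.

In a step that is not fresh, the new edges on each of the two paths have total length less than $2\gamma D$. Each path therefore meets an old vertex of $F$ within distance $2\gamma D$ of its end $x$ or $y$. These two vertices lie in different components, because the pair was not skipped. The step thus decreases the number of components.

It follows that the $s$-th non-fresh step comes after the $s$-th fresh step, so its value of $D$ is no larger. The values of $D$ over all steps therefore sum to at most $2|H|/\gamma$. Each step adds length at most $2D$ outside $H$. Hence $|F|\le|H|+4|H|/\gamma$. ∎

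*Proof of Theorem 5.1.* At the cost of a factor 2, assume that all prices are integer powers of two. Put $\Pi=\sum_b\pi_b\ell_b$, $\gamma=\eta/4$ and $E_p=d(x_p,y_p)$. Erase loops so that every itinerary is a simple path.

*Assigning passengers to price classes.* Give each arc of bus $b$ the *rate* $\pi_b/C_b$. Let $\varphi_p$ be the sum of length times rate over the itinerary of $p$. The capacity constraints give
$$\sum_p\varphi_p\le\Pi.\tag{5.1}$$
Call an arc of this itinerary *economical* if its rate is at most $\varphi_p/(\gamma E_p)$. The other arcs have total length at most $\gamma E_p$.

The *head* of the itinerary is its shortest initial part of length at least $2\gamma E_p$. The *tail* is defined symmetrically. Both contain economical arcs. Among the buses that operate an economical arc of the head or the tail, let $b(p)$ have the lowest price. Then
$$\frac{\pi_{b(p)}E_p}{C_{b(p)}}\le\frac{\varphi_p}{\gamma}.\tag{5.2}$$
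Also, the line of $b(p)$ has a stop within $2\gamma E_p$ of $x_p$ or of $y_p$.

For each price $t$, let $H_t$ be the set of edges traversed by buses of price at least $t$. Summing a geometric series for each bus gives
$$\sum_t t\,|H_t|\le2\Pi.\tag{5.3}$$
The heads and tails of the passengers with $\pi_{b(p)}=t$ satisfy the hypothesis of Lemma 5.3 for $H_t$. Let $F_t$ be the resulting edge set. Assign each such passenger to a component of $F_t$ that has vertices $x_p',y_p'$ within $2\gamma E_p$ of $x_p,y_p$, respectively. Note that
$$(1-\eta)E_p\le d(x_p',y_p')\le(1+\eta)E_p.$$

*Serving one component.* Let $Q$ be a component of $F_t$ with a nonempty set $P_Q$ of assigned passengers. Let $b_Q$ have the largest capacity among the buses $b(p)$ with $p\in P_Q$. Its price is $t$.

Apply Theorem 4.1 with tolerance $\gamma$ to the vertex set of $Q$. This gives a line of length at most $\Lambda_0|Q|$, where $\Lambda_0=\eta^{-O(\kappa)}$. Its segment for $(x_p',y_p')$ has length at most $(1+\eta)E_p$. The ends of this segment are within $2\gamma E_p+\gamma(1+\eta)E_p\le\eta E_p$ of $x_p$ and $y_p$. It is therefore an $\eta$-substitute for $(x_p,y_p)$.

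Lemma 5.2 now gives a line $W_Q$ on which $b_Q$ can carry all of $P_Q$. By (5.2) and the choice of $b_Q$,
$$t\,|W_Q|\le5\Lambda_0\,t\,|Q|+\frac5\gamma\sum_{p\in P_Q}\varphi_p.\tag{5.4}$$

*Joining the components of one bus.* We have $b_Q=b(p)$ for some $p\in P_Q$. The old line of $b_Q$ thus has a stop within $4\gamma E_p=\eta E_p$ of a vertex of $Q$. Since $|Q|\ge(1-\eta)E_p\ge\eta E_p$, this stop is within $2|Q|$ of every vertex of $Q$. Insert there an excursion that runs $W_Q$ and returns. It has length at most $|W_Q|+4|Q|$.

After all insertions, each passenger has a segment of a single line, and all capacities are respected. By (5.1), (5.3) and (5.4),
$$\sum_b\pi_b\ell_b'\le\Pi+(5\Lambda_0+4)\sum_t t\,|F_t|+\frac{5\Pi}{\gamma}\le\Big(1+\frac{10(5\Lambda_0+4)+5}{\gamma}\Big)\Pi.\qquad∎$$

## 6 Approximation under Resource Constraints

**Theorem 6.1.** Let $0<\varepsilon\le1/10$, and suppose that Assumptions 3.2 and 3.3 hold. Algorithm TF below runs in deterministic polynomial time. It returns a feasible transfer-free plan with reward at least
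$$\frac{\varepsilon^{O(\kappa)}}{K}\cdot\mathrm{OPT}_\varepsilon.$$

**Overview.** The algorithm chooses one line at a time and never considers transfers. Theorem 5.1 enters only in the analysis, with prices determined by the run of the algorithm. We first give the passengers on a line a nested structure, and then solve the single-bus problem approximately.

### 6.1 Nested Loads

A segment $\sigma$ from $x$ to $y$ is a *ride* for $p$ if $w_p(x,y)\le D_p/3$ and $\mathrm{ex}(\sigma)\le\varepsilon D_p/2$. Every ride satisfies
$$\tfrac23D_p\le|\sigma|\le\tfrac32D_p,\qquad \mathrm{ex}(\sigma)\le\tfrac34\varepsilon|\sigma|.\tag{6.1}$$
Its reward is at least
$$\bar v_p(x,y):=v_p\big(d(x,y)+\varepsilon D_p/2,\ w_p(x,y)\big).$$
The *level* of $p$, and of her rides, is the power of two $r$ with $r\le D_p<2r$.

A *load* of capacity $C$ on a line is a set of pairs $(p,\sigma)$, where $\sigma$ is a ride for $p$, that uses each arc at most $C$ times. It is *proper* if no passenger occurs twice. It is *nested* if any two of its rides that share an arc satisfy one of the following conditions:

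- they have the same level and are the same segment;
- they have different levels, and the ride of lower level is contained in the other.

**Lemma 6.2.** Let $\eta=\varepsilon/24$. Suppose that a line carries distinct passengers $p$ within capacity $C$, each on an $\eta$-substitute for a pair $(x_p,y_p)$ with $w_p(x_p,y_p)\le(\frac13-\varepsilon)D_p$. Then the segments can be shrunk to rides and divided into $O(\varepsilon^{-3})$ proper nested loads of capacity $C$. The ends of the ride of $p$ are within $\varepsilon D_p/4$ of $x_p$ and $y_p$, respectively.

*Proof.* We have $\frac23D_p\le d(x_p,y_p)\le\frac43D_p$. The segment of a passenger of level $r$ therefore has length in $[r/2,3r]$ and excess at most $4\eta D_p$. Identify it with its interval $[s,t]$ of positions along the line.

Let $h=\lceil\log_2(1/\eta)\rceil$ and $q=\lceil4/\eta\rceil+1$. Give the passenger the color
$$\big(\log_2r \bmod h,\ \ \lfloor s/(\eta r)\rfloor \bmod q,\ \ \lfloor t/(\eta r)\rfloor \bmod q\big).$$
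There are $O(\varepsilon^{-3})$ colors. Fix one of them.

If two segments of level $r$ share an arc, their corresponding floors differ by less than $q$ and hence are equal. The segments of level $r$ thus form *bundles* with equal floors, and different bundles are arc-disjoint. Replace each segment by the intersection of its bundle. Each end moves by at most $\eta r$.

Next, process the levels in increasing order. Suppose that an end of a bundle of level $r$ is interior to a segment of lower level. Take a maximal such segment, and move the bundle's end inward to the end of that segment. The move has length at most $3r/2^h\le3\eta r$. The lower levels are already nested, so the new end is interior to none of their segments. Every lower segment that shares an arc with the bundle is now contained in it.

Each end has moved by at most $4\eta r$, so no segment vanishes. Shrinking increases neither the use of an arc nor, by (F1), the excess. The final ends are within $\frac43\eta D_p+4\eta r\le\varepsilon D_p/4$ of $x_p$ and $y_p$. In particular, the final segments are rides. ∎

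### 6.2 The Single-Bus Problem

Suppose that we are given values $\psi_p(x,y)\in\{0,\dots,N\}$. The *value* of a load is the sum of these numbers over its rides. We always discard rides of value zero.

Both algorithms below maintain numbers $u_p$, initially zero, and work with the *residual values* $\max\{0,\psi_p(x,y)-u_p\}$. To *accept* a proper load means to raise $u_p$ to the $\psi$-value of her ride, for each passenger $p$ in it whose residual value is positive. The *gain* of the load is the resulting increase in $\sum_pu_p$, which equals its residual value. The increments of each $u_p$ telescope, which gives the following fact.

- **(F4)** Take any subset of the accepted loads, and keep each passenger only in the last of them that raised $u_p$. The total $\psi$-value is at least the total gain of the subset.

We use the following result of Bansal et al. (2004) on *point-to-point orienteering*. Given a finite metric with polynomially bounded integer prizes, two terminals and a length bound, one can find in polynomial time a walk between the terminals that respects the bound and collects at least one third of the maximum prize.

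**Lemma 6.3.** Given $C$ and $L$, let $V^*$ be the maximum value of a proper nested load of capacity $C$ on a line of length at most $L$. In polynomial time one can find a line of length at most $L$ with a proper load of capacity $C$ and value at least $V^*/243$.

*Proof.* We may assume that $C\le N$. Note that $V^*\le N^2$.

*Step 1: allow repeated passengers.* For $0\le c\le C$ and $0\le R\le N^2$, let $A_r(x,y,c,R)$ be the minimum length of a line from $x$ to $y$ that has a nested load of capacity $c$, levels at most $r$, and value at least $R$. The load need not be proper. The initial entry $A_{1/2}(x,y,c,R)$ is $d(x,y)$ if $R=0$, and $\infty$ otherwise.

Define $A_r'$ in the same way, but require every ride of level $r$ to be the whole line. To compute $A_r'(x,y,c,R)$, try all $0\le n\le c$ and $0\le R'\le R$, and put $a=A_{r/2}(x,y,c-n,R')$. Consider the passengers of level $r$ for whom a segment of length $a$ from $x$ to $y$ is a ride. The choice is admissible if at most $n$ of them have total value at least $R-R'$, which is checked by sorting. Take the smallest admissible $a$. This is correct because shortening a segment while keeping its ends preserves the property of being a ride.

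In a nested load, distinct segments of level $r$ are arc-disjoint, and no ride of lower level crosses their ends. Hence
$$A_r(x,y,c,R)=\min\Big\{\sum_{s=1}^n A_r'(z_{s-1},z_s,c,R_s)\ :\ n\ge1,\ z_0=x,\ z_n=y,\ \sum_sR_s=R\Big\}.$$
This is a shortest-path problem on $V\times\{0,\dots,R\}$. An entry with target value zero is realized by at most one arc. At each level of the recursion, the positive targets sum to at most $N^2$. The reconstructed line therefore has polynomial size.

We obtain a nested load of value at least $V^*$ on a line of length at most $L$.

*Step 2: remove repetitions.* Suppose that this load has positive value. For each of its rides $\sigma$, let $\mathrm{val}(\sigma)$ be the total value of the rides contained in $\sigma$. Choose $\sigma$ to maximize $\rho=\mathrm{val}(\sigma)/|\sigma|$. The distinct maximal ride segments are arc-disjoint, so $\rho\ge V^*/L$. Keep only $\sigma$ and the rides inside it.

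Two rides of the same passenger are arc-disjoint. Call a ride *redundant* if its passenger $p$ has a later ride. If the first ride goes from $x$ to $y$ and the later one starts at $x'$, call the segment from $x$ to $x'$ a *loop*. Its ends satisfy $d(x,x')\le\frac23D_p$. Its length is at least
$$d(x,y)+d(y,x')\ge\tfrac23D_p+\tfrac13D_p=D_p.$$
The excess of a loop is thus at least one third of its length. By (F1), (F2) and (6.1), the union of the loops has length at most $6\,\mathrm{ex}(\sigma)\le|\sigma|/2$.

The distinct maximal redundant segments are arc-disjoint and lie in this union. By the choice of $\sigma$, each contains value at most $\rho$ times its length. Deleting all redundant rides therefore loses at most $\rho|\sigma|/2$.

What remains is a line $I$ with $0<|I|\le L$, and a proper load on it whose value is positive and at least $|I|\,V^*/(2L)$. We call this an *item*.

*Step 3: generate items greedily.* Repeatedly run Steps 1 and 2 with the residual values, and accept the item found. Stop when Step 1 finds no positive value. This produces items $I_1,I_2,\dots$ with positive integer gains $g_1,g_2,\dots$, so there are at most $N^2$ of them.

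Fix a line $l^*$ and a load that attain $V^*$ for the original values. Call an item *near* if it shares a passenger with this load. At any time, the residual value of the optimal load is at least $V^*$ minus the gains of the near items accepted so far.

Take near items in order until their total length reaches $L$ or none remain. Their total length is less than $2L$. Let $G$ be their total gain. If none remain, then $G\ge V^*$, since the final residual value is zero. Otherwise, each of them satisfies $g_s\ge|I_s|(V^*-G)/(2L)$, and so $G\ge(V^*-G)/2$. In both cases $G\ge V^*/3$.

*Step 4: connect items.* Let a near item $I$ share passenger $p$ with $l^*$. Her two boarding stops are within $\frac23D_p\le|I|$ of each other. The first stop of $I$ is therefore within $2|I|$ of a stop of $l^*$.

For every item $I_s$, attach a new vertex with prize $g_s$ to its first stop, by an edge of length $|I_s|$. Adding detours to $l^*$ shows that some walk with both ends in $V$, of length at most $L+6\cdot2L=13L$, collects prize at least $G$. By trying all pairs of terminals in $V$, the orienteering algorithm finds a walk of length at most $13L$ with prize at least $V^*/9$.

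Replace each visit to a new vertex by a forward and a backward traversal of its item. This does not increase the length. By (F3), the forward traversals fit into at most 27 pieces of length at most $L$. Take the piece with the largest prize and apply (F4). ∎

### 6.3 The Algorithm for the Fleet

Put $c_b(\ell)=\sum_kc_b^{(k)}(\ell)$. Let $\mathcal L_b$ consist of $L_b$ and all powers of two between 1 and $L_b$.

**Algorithm TF.**

**Input:** An instance as in Section 3, and $\varepsilon$.

**Output:** A feasible transfer-free plan.

**Steps:**

1. (Rounding) If every $\bar v_p(x,y)$ is zero, return the empty plan. Otherwise scale the rewards so that $\max_{p,x,y}\bar v_p(x,y)=N$, and put $\psi=\lfloor\bar v\rfloor$. Record as a candidate the plan in which one bus carries a maximizing passenger on the single arc $(x,y)$.
2. (Selection) For each power of two $\theta\in[1,N^2]$, reset $u=0$ and process the buses in order, as follows.
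   - For each $L\in\mathcal L_b$, run Lemma 6.3 with $C_b$, $L$ and the residual values. Let $g(b,L)$ be the value obtained.
   - Among the lengths with $g(b,L)>0$ and $g(b,L)\ge\theta c_b(L)$, choose one that maximizes $g(b,L)$. Select bus $b$ with the corresponding line, accept its load, and call its gain $g_b$.
   - If there is no such length, leave $b$ unused and put $g_b=0$.
3. (Output) For each $\theta$, record every prefix of the selected buses and every single selected bus as candidates, assigning passengers by (F4). Return the best feasible candidate.

*Proof of Theorem 6.1.* The running time is polynomial by Lemma 6.3. Each term of $\mathrm{OPT}_\varepsilon$ is at most $\bar v_p(x_p,y_p)$. We may therefore assume that Step 1 scales the rewards, and then $\mathrm{OPT}_\varepsilon\le N^2$. The candidate of Step 1 is feasible by Assumption 3.3 and earns at least $N$.

Fix $\theta$. Let $u$ be the final vector of this run, and put $G=\sum_bg_b=\sum_pu_p$. Residual values only decrease during the run. Consider any proper nested load of capacity $C_b$ on a line of length at most $L\in\mathcal L_b$. By Lemma 6.3 and the selection rule, its final residual value is at most
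$$243\,g(b,L)\le243\big(g_b+\theta c_b(L)\big).\tag{6.2}$$

*Removing the transfers from the benchmark.* Take a plan that attains $\mathrm{OPT}_\varepsilon$, and drop the passengers who contribute zero. The others satisfy $w_p(x_p,y_p)\le(\frac13-\varepsilon)D_p$. For each bus used by this plan, put
$$\omega_b=g_b+\theta c_b(\ell_b)+\theta/M.$$
The plan is feasible, so $\sum_b\omega_b\le G+(K+1)\theta$.

Apply Theorem 5.1 with $\eta=\varepsilon/24$ and $\pi_b=\omega_b/\ell_b$. We obtain a transfer-free plan with
$$\sum_b\omega_b\,\ell_b'/\ell_b\le\varepsilon^{-O(\kappa)}\big(G+(K+1)\theta\big).\tag{6.3}$$
Apply Lemma 6.2 to each of its lines, and let the resulting ride of $p$ run from $x_p'$ to $y_p'$. Each end is within $\varepsilon D_p/4$ of the original one, and $d(x_p,y_p)\le a_p$. Hence $\bar v_p(x_p',y_p')$ is at least the contribution of $p$ to $\mathrm{OPT}_\varepsilon$. These rides therefore have total residual value at least $\mathrm{OPT}_\varepsilon-N-G$.

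*Bounding the residual value.* Consider one of the $O(\varepsilon^{-3})$ nested loads on bus $b$.

- If $\ell_b'\le L_b$, let $L$ be the smallest member of $\mathcal L_b$ with $L\ge\ell_b'$. Then $L\le2\ell_b'$, and we keep the line in one piece.
- Otherwise let $L=L_b$. Every ride has length at most $L$, by (6.1) and Assumption 3.3. Apply (F3) to the maximal ride segments.

In both cases $L\ge\ell_b$, and the load splits into at most $3\ell_b'/L$ proper nested loads on lines of length at most $L$. Since costs are affine with nonnegative coefficients, $g_b+\theta c_b(L)\le\omega_bL/\ell_b$. By (6.2), the whole load has residual value at most $729\,\omega_b\ell_b'/\ell_b$.

Summing over all loads and using (6.3) gives
$$\mathrm{OPT}_\varepsilon-N-G\le\Lambda\big(G+(K+1)\theta\big),\tag{6.4}$$
where $\Lambda=\varepsilon^{-O(\kappa)}\ge1$ does not depend on $\theta$.

*Choosing the threshold.* Put $\theta_0=\mathrm{OPT}_\varepsilon/(4\Lambda(K+1))$. If $\mathrm{OPT}_\varepsilon\le2N$ or $\theta_0<1$, the candidate of Step 1 earns at least $\theta_0$, and we are done. Otherwise consider the run with $\theta\in(\theta_0/2,\theta_0]$. By (6.4),
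$$G\ge\frac{\mathrm{OPT}_\varepsilon}{4(\Lambda+1)}\ge\theta.$$

If the costs $c_b(L)$ of the selected buses sum to at most 1, the whole selection is feasible and earns at least $\theta$. Otherwise take the shortest prefix whose cost exceeds 1. Its gain is at least $\theta$, by the selection rule. Without its last bus the prefix is feasible, and that bus alone is feasible by Assumption 3.3. By (F4), one of these two candidates earns at least
$$\frac\theta2\ge\frac{\mathrm{OPT}_\varepsilon}{16\Lambda(K+1)}.\qquad∎$$

## 7 Conclusion

In a symmetric network of bounded doubling dimension, a fixed relative tolerance for walking and riding limits the savings from transfers to a constant factor. Under Assumptions 3.2 and 3.3, this yields a constant-factor approximation, for fixed $K$, against plans with freely designed lines and unlimited transfers that are charged the tolerance. It gives a worst-case justification for transfer-free models such as LPRC.

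Several questions remain open. The best constant for the plane, at realistic walking tolerances, would be of direct interest to planners. Our proofs use symmetric distances and lines that revisit stops, and we do not know whether either is needed. Bus-dependent rewards and timetables are also outside the present model.

## Appendix A. Tightness of the Transfer Elimination Factor

**Theorem A.1.** Let $s\ge2$ be an integer, let $0<\eta\le1/4$, and put $n=\lfloor1/\eta\rfloor$. There is a metric of doubling dimension at most $2s$, and a plan in which every itinerary is a shortest path, with the following property. Any transfer-free plan that gives all its passengers $\eta$-substitutes has at least $(\sqrt n/6)^s$ times its total length.

*Proof.* Let $V=\{1,\dots,n\}^s$ with the $\ell_\infty$ metric. Every ball is covered by $3^s$ balls of half its radius. Create one passenger for each ordered pair of distinct points.

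Use one bus of capacity $n^{2s}$. Its line is an Euler tour that traverses each pair at distance 1 once in each direction, so its length is at most $3^sn^s$. With transfers, every passenger can follow a shortest path between her two points.

All distances are at most $n-1<1/\eta$. An $\eta$-substitute for a pair must therefore have exactly that pair as its ends, and it has fewer than $2n$ arcs. A plan of total length $\ell'$ has at most $\ell'$ arcs, and hence at most $2n\ell'$ such segments. It follows that $2n\ell'\ge n^s(n^s-1)$, and so
$$\frac{\ell'}{3^sn^s}\ge\frac{n^{s-1}}{4\cdot3^s}\ge\Big(\frac{\sqrt n}{6}\Big)^s.\qquad∎$$

For $\kappa\ge4$ and $\eta$ below an absolute constant, the optimal factor in Theorem 5.1 is therefore $\eta^{-\Theta(\kappa)}$. In particular, neither the bound on the dimension nor the tolerance can be dropped.
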